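# How Many Demonstrations Is a Description Worth? A Finite-Sample Formula for Reliable and Unreliable Task Descriptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context learning, the effective sample size (ESS) of a task description is the number of demonstrations it can replace. For Gaussian linear regression, Nguyen, Jiang and Kong (2026) found the Bayes-optimal ESS in two limits: no demonstrations with an infinitely vague baseline prior, and infinitely many demonstrations in fixed dimension. We determine it up to an additive constant at every demonstration count, in every dimension, and for all prior precisions. A reliable description is worth its added precision times the predictive variance, to within two demonstrations. For a description that is relevant only with probability $p$, we give an explicit formula whose error is bounded in terms of $p$ alone. The formula reveals behavior that neither limit shows. In high dimension $d$, the ESS of an unreliable description of fixed precision first rises and then falls from order $d$ to order one.

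## 1 Introduction

A prompt can tell a model what to do, show it, or do both. When in-context learning is read as Bayesian inference (Xie et al., 2022), the telling supplies a prior and the showing supplies data. Nguyen, Jiang and Kong (2026) put the two on one scale by asking how many additional demonstrations reduce the prediction error as much as the description does.

Their answer consists of four limits. Let $d$ be the dimension of the task, $c$ the description's precision, $c_0$ the baseline prior's precision, and $p$ the probability that the description is relevant.

| Description | $n=0$, $c_0\to0$ | $n\to\infty$ |
|---|---|---|
| Reliable | $c+d+1$ (integer $c$) | $c-c_0$ |
| Unreliable | $p^2d$ | $p(c-c_0)-C_d/d$ |

Here $n$ is the number of demonstrations, and $C_d$ is an expectation over $2d$ Gaussian variables. Between these limits, they compute the ESS by simulation.

An actual prompt has finitely many demonstrations, and their number may be comparable to the dimension or to the precision. Is there one formula for the ESS that stays accurate however these quantities compare? We show that there is.

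- **We determine the ESS of a reliable description to within two demonstrations.** This holds for all $n$, $d$, $c$ and $c_0$, and the constant two is optimal. It follows from a sharp bracket on the learning curve of every Gaussian prior (Section 3).
- **We determine the ESS of an unreliable description up to a constant that depends only on $p$.** This is our main result. The formula has both unreliable limits above as limiting cases, and it shows that the value of such a description can collapse as $n$ passes $d$ (Section 4).
- **We bound the ESS of non-Gaussian descriptions and find its limit.** This covers descriptions that list several candidate tasks or are right only in some coordinates (Section 5).

## 2 Problem Setup

We use the model and the definition of Nguyen et al. (2026).

**Tasks and demonstrations.** The unknown task is $w\in\mathbb R^d$. The demonstrations are $D_n=(X,y)$, where $X\in\mathbb R^{n\times d}$ has independent standard normal entries and $y=Xw+\epsilon$ with $\epsilon\sim\mathcal N(0,I_n)$. We write $W=X^\top X$. The description is a random variable $m$, and $X$, $\epsilon$ and $(w,m)$ are independent.

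**Descriptions.** Fix $c>c_0>0$ and set $s=1-c_0/c$. Draw $m\sim\mathcal N(0,(s/c_0)I_d)$ and, independently, a relevance indicator $Z\sim\mathrm{Bernoulli}(p)$. Then
$$w\mid m,Z=1\sim\mathcal N(m,I_d/c),\qquad w\mid m,Z=0\sim\mathcal N(0,I_d/c_0).$$
In both cases the marginal law of $w$ is the baseline prior $\mathcal N(0,I_d/c_0)$. The description is *reliable* if $p=1$ and *unreliable* otherwise.

**Prediction error.** For a standard normal query, the Bayes-optimal error against the noiseless output is the expected squared distance from $w$ to its posterior mean. We denote it by $R^{\rm desc}(n)$ when $m$ is observed and by $R^{\rm base}(n)$ when it is not. A Gaussian prior with precision matrix $\Lambda\succ0$ has error
$$R^\Lambda(n)=\mathbb E\operatorname{tr}(\Lambda+W)^{-1}.$$
We abbreviate $\Lambda=\kappa I_d$ to $\kappa$, so that $R^{\rm base}=R^{c_0}$. Interpolated linearly between integers, $R^{\rm base}$ decreases strictly to zero.

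**Definition 1 (Effective sample size).** $\mathrm{ESS}_n$ is the number that satisfies $R^{\rm base}(n+\mathrm{ESS}_n)=R^{\rm desc}(n)$.

**The deterministic curve.** Let $\Lambda$ have eigenvalues $\lambda_1,\dots,\lambda_d$. For real $t\ge0$, define
$$r_\Lambda(t)=\sum_j\frac1{\lambda_j+a},\qquad\text{where $a\ge0$ solves}\quad T(a):=a+\sum_j\frac a{\lambda_j+a}=t.\tag{1}$$
This is the Marchenko–Pastur approximation to the learning curve. It decreases from $r_\Lambda(0)=R^\Lambda(0)$ to zero, and we call its inverse $N_\Lambda$. In the isotropic case,
$$r_\kappa(t)=\frac{\sqrt{(t+\kappa-d)^2+4\kappa d}-(t+\kappa-d)}{2\kappa},\qquad N_\kappa(u)=(1+u)\Big(\frac du-\kappa\Big).\tag{2}$$

## 3 The Value of a Reliable Description at Every Count

The ESS is a horizontal distance between two learning curves. A small relative error in their heights can be worth many demonstrations, so we need an approximation whose error is itself counted in demonstrations.

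**Lemma 1 (Interlacing).** *For every $d\ge1$, $n\ge1$ and $\Lambda\succ0$,*
$$r_\Lambda(n)\le R^\Lambda(n)\le r_\Lambda(n-1).$$

Neither side can be shifted inward. Take $\Lambda=\kappa I_d$ with $\kappa\to0$. For $n\ge d+2$, both $R^\kappa(n)$ and $r_\kappa(n-1)$ tend to $d/(n-d-1)$. For $n<d$, both $\kappa R^\kappa(n)$ and $\kappa r_\kappa(n)$ tend to $d-n$.

**Proposition 2 (Reliable descriptions).** *Let the baseline prior be $\mathcal N(0,\Lambda_0^{-1})$, and let $w\mid m\sim\mathcal N(m,\Lambda^{-1})$ with $\Lambda\succeq\Lambda_0$.*

*(i) For every $n\ge0$,*
$$N_{\Lambda_0}\big(r_\Lambda((n-1)_+)\big)\le n+\mathrm{ESS}_n<N_{\Lambda_0}\big(r_\Lambda(n)\big)+2.$$

*(ii) If $\Lambda_0=c_0I_d$ and $\Lambda=cI_d$, then for every $n\ge0$,*
$$-1\le\mathrm{ESS}_n-(c-c_0)\big(1+r_c(n)\big)<2.$$
*The constant $2$ cannot be lowered.*

**A description is worth its added precision times the predictive variance.** The factor $1+r_c(n)$ approximates the variance of the next output given the prompt. A demonstration informs one direction of the task against a background of noise and of uncertainty about the other directions. It therefore contributes precision about $1/(1+r_c(n))$. The formula decreases from $s(c+d)$ at $n=0$ to $c-c_0$.

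**Partial descriptions and correlated inputs are included.** A description of $k$ coordinates is the case $\Lambda=\operatorname{diag}(cI_k,c_0I_{d-k})$ of part (i). Gaussian inputs and queries with a common nonsingular covariance reduce to part (i) by whitening.

## 4 The Cost of Unreliability at Every Count

When $p<1$, the predictor must also infer whether the description is relevant. We summarize its success by the *effective reliability* $\theta_n\in[0,p]$, defined by
$$R^{\rm desc}(n)=(1-\theta_n)R^{c_0}(n)+\theta_nR^c(n).$$
A predictor that observed $Z$ would have $\theta_n=p$.

To approximate $\theta_n$, set
$$L=n+d+1,\qquad h=\frac{nd}L,\qquad q=\frac{sL}{c_0+L}.$$
Using principal branches, define
$$\hat\theta_n=p-\frac p{2i}\int_{\frac12-i\infty}^{\frac12+i\infty}\Big(\frac{1-p}p\Big)^{z}\frac{(1-q)^{zh/2}}{(1-z^2q)^{h/2}}\Big(1+\frac nL\,\frac{z(1+z)q}{1-z^2q}\Big)\frac{dz}{\sin\pi z}.\tag{3}$$
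This number is real, and we clip it to $[0,p]$. It treats the demonstrations as $h$ independent checks on the description, each with squared correlation $q$. The choices of $h$ and $L$ match $\mathbb E\operatorname{tr}W=hL$ and $\mathbb E\operatorname{tr}W^2=hL^2$. Our formula for the ESS is
$$\widehat{\mathrm{ESS}}_n=N_{c_0}\big((1-\hat\theta_n)\,r_{c_0}(n)+\hat\theta_n\,r_c(n)\big)-n.\tag{4}$$

**Theorem 3 (Unreliable descriptions).** *For each $\gamma>1$ there is a constant $K_\gamma$, depending only on $\gamma$, such that the following hold for all $n\ge0$, $d\ge1$, $c>c_0>0$ and $0<p<1$.*

*(i) The error of the formula is bounded in terms of $p$ alone:*
$$\big|\mathrm{ESS}_n-\widehat{\mathrm{ESS}}_n\big|\le\frac{K_\gamma}{(1-p)^{\gamma}}.$$

*(ii) $\mathrm{ESS}_n<N_{c_0}\big((1-p)r_{c_0}(n)+p\,r_c(n)\big)-n+2$.*

*(iii) $\hat\theta_0=p^2$, and $0\le p-\hat\theta_n\le\sqrt{p(1-p)}\,(1-q)^{h/8}$.*

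*No bound of the form (i) holds with $\gamma<1$.*

**The formula joins the two known limits.** At $n=0$ it tends to $p^2d$ as $c_0\to0$. As $n\to\infty$ it tends to $p(c-c_0)-C_d/d$, which also reduces $C_d$ to a one-dimensional integral (Appendix A.3). The table compares our formulas with values that Nguyen et al. (2026) obtained by simulation. The rows with $p=1$ use Proposition 2(ii).

| $d$ | $c$ | $c_0$ | $p$ | $n$ | Formula | Simulation |
|---|---|---|---|---|---|---|
| 5 | 100 | 0.1 | 1 | 0 | 104.9 | 105.9 |
| 5 | 100 | 0.1 | 1 | 100 | 102.4 | 103 |
| 5 | 100 | 0.1 | 0.9 | 0 | 4.5 | 4.7 |
| 5 | 100 | 0.1 | 0.9 | 100 | 83.2 | 83.5 |
| 5 | 100 | 0.1 | 0.9 | 400 | 88.6 | 88.7 |
| 50 | 100 | 1 | 0.9 | 0 | 44.1 | 44.4 |
| 1 | 1 | 0.1 | 0.5 | $\infty$ | 0.25 | 0.25 |

**Unreliability imposes a ceiling at every count.** Dropping $r_c(n)$ from part (ii) gives a bound that no precision can overcome. As $c_0\to0$, this bound tends to $p(d-n)+2$ for $n\le d$ and to $p(n-d)/(1-p)+2$ for $n\ge d$. It is lowest at $n=d$, where it allows only two demonstrations.

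**In high dimension, demonstrations first raise the value and then remove it.** Since Theorem 3 is uniform, $n$ and $d$ may grow together.

**Corollary 4 (High dimension).** *Fix $c>c_0$ and $0<p<1$, and let $d\to\infty$.*

*(i) $\mathrm{ESS}_0=p^2sd+O(1)$.*

*(ii) If $n\to\infty$ and $n/d\to\alpha\in[0,1)$, then $\mathrm{ESS}_n/d\to ps(1-\alpha)$.*

*(iii) $\mathrm{ESS}_d/\sqrt d\to1/v-c_0v$, where $v=(1-p)c_0^{-1/2}+pc^{-1/2}$.*

*(iv) If $n/d\to\alpha\in(1,\infty)$, then $\widehat{\mathrm{ESS}}_n\to p(c-c_0)\alpha/(\alpha-1)$, and $\mathrm{ESS}_n$ stays bounded.*

A number of demonstrations negligible beside $d$ thus settles relevance and multiplies the ESS by $1/p$. Further demonstrations supply the information that the description carried.

## 5 Descriptions of Other Forms

Now let $m$ be any description of a task $w\sim\mathcal N(0,\Lambda_0^{-1})$. Assume that $w$ has a positive $C^1$ density $Q_m$ given $m$, and that the score $\zeta=\nabla\log Q_m(w)$ is square integrable. Set $\Sigma=\mathbb E\operatorname{Cov}(w\mid m)$ and $J=\mathbb E\,\zeta\zeta^\top$.

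**Proposition 5 (General descriptions).** *For every $n\ge0$,*
$$N_{\Lambda_0}\big(r_{\Sigma^{-1}}((n-1)_+)\big)\le n+\mathrm{ESS}_n<N_{\Lambda_0}\big(r_J(n)\big)+2.$$
*Moreover, $\mathrm{ESS}_n\to\operatorname{tr}(J-\Lambda_0)/d$ as $n\to\infty$.*

Nguyen et al. (2026) prove this limit for their Gaussian and two-component priors. They leave general Gaussian mixtures and coordinatewise relevance as future work, and both fall under Proposition 5.

## 6 Related Work

**Prior effective sample size.** Morita et al. (2008) convert a prior into observations by matching curvature, and Reimherr et al. (2021) do so by matching loss. The unreliable description is a robust mixture prior in the sense of Schmidli et al. (2014). The closest work is Nguyen et al. (2026), to whom we owe the model and the error decomposition that begins our main proof. We replace their limits with estimates that are uniform in $n$, $d$, $c$ and $c_0$.

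**Learning curves.** The curve (1) comes from Marchenko and Pastur (1967). It is also the "lower continuous" approximation of Sollich and Halees (2002), which is not a bound for general kernels. Opper and Vivarelli (1999) prove the weaker lower bound $\operatorname{tr}(\Lambda+nI_d)^{-1}$. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) give non-asymptotic approximations for broader classes of inputs, with relative errors that depend on the spectrum. A shift by one sample appears in worst-case bounds for the randomized SVD (Halko et al., 2011; Epperly and Webber, 2026). To our knowledge, the two-sided bracket of Lemma 1 is new.

**Proof techniques.** We use Gaussian integration by parts as in Haff (1979), and the canonical form of the Gaussian likelihood ratio as in Huffmann and Mittelbach (2021). Positive dependence of Wishart eigenvalues goes back to Dykstra and Hewett (1978). The two-coordinate identity in Lemma 6 is an exact counterpart of subordination in free probability (Biane, 1998). Proposition 5 combines Lemma 1 with the van Trees inequality (Gill and Levit, 1995) and the identity of Brown (1971).

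## 7 Discussion

One formula describes the worth of a description throughout the Gaussian model. It separates two effects. The task is learned along the deterministic curve, and relevance is learned through about $nd/(n+d+1)$ independent checks. In high dimension the second process ends long before the first, which produces the rise and fall in Corollary 4.

**Limitations and future work.** We have not computed $K_\gamma$, and we do not know whether $\gamma=1$ is admissible. An additive bound says little when the ESS is itself small. It also does not resolve the final $+1$ in the known limit $c+d+1$. Theorem 3 assumes isotropic priors, and all our results assume Gaussian inputs and a Bayes-optimal predictor.

## Impact Statement

These results concern an idealized predictor. They offer a benchmark for trained models but imply no guarantee about their behavior.

## A Proofs

**Standard facts.** For $n\ge1$, let $k=\min(n,d)$ and $M=\max(n,d)$. Let $\omega_1\ge\dots\ge\omega_d$ be the eigenvalues of $W$, of which $k$ are nonzero.

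- **(W1)** $\mathbb E\operatorname{tr}W=nd$ and $\mathbb E\operatorname{tr}W^2=nd(n+d+1)$. Also, $\mathbb E\operatorname{tr}W^{-1}$ equals $d/(n-d-1)$ for $n\ge d+2$ and is infinite for $n=d+1$. For fixed $d$, $n^2\,\mathbb E\operatorname{tr}W^{-2}\to d$ (Muirhead, 1982; von Rosen, 1988).
- **(W2)** The nonzero eigenvalues have density proportional to $\prod_{i\le k}\omega_i^{(M-k-1)/2}e^{-\omega_i/2}\prod_{i<j\le k}(\omega_i-\omega_j)_+$ (Muirhead, 1982).
- **(W3)** For $t\ge0$, each of the events $\sqrt{\omega_1}>\sqrt M+\sqrt k+t$ and $\sqrt{\omega_k}<\sqrt M-\sqrt k-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- **(W4)** If $M-k\ge4$ and $t\ge1$, then $P\big(\omega_k^{-1/2}\ge te\sqrt M/(M-k+1)\big)\le t^{-(M-k+1)}$ (Halko et al., 2011, Proposition 10.4).
- **(FKG)** If a density $f$ on $\mathbb R^l$ satisfies $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$, then bounded nondecreasing functions have nonnegative covariance under it (Karlin and Rinott, 1980).

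### A.1 Interlacing

By rotational invariance, take $\Lambda$ diagonal. Let $G=(\Lambda+W)^{-1}$, $\bar G_j=\mathbb EG_{jj}$ and $R=\sum_j\bar G_j$. Define $a_j\ge0$ and $C_{jl}$ by
$$\bar G_j=\frac1{\lambda_j+a_j},\qquad C_{jl}=\operatorname{Cov}(G_{jj},G_{ll})+\mathbb EG_{jl}^2.$$

**Lemma 6.** *We have $C_{jl}\ge0$ for all $j,l$. If $\lambda_j\le\lambda_l$, then $a_j\le a_l$.*

*Proof.* The case $j=l$ is clear. For $j\ne l$, continuity lets us assume $\lambda_j\ne\lambda_l$.

Let $A=e_je_l^\top-e_le_j^\top$ and $G(\phi)=(\Lambda+e^{\phi A}We^{-\phi A})^{-1}$. For each $\phi$, this matrix has the law of $G$. Write $\langle\cdot\rangle$ for the average over $\phi\in[0,2\pi]$ with $W$ fixed. Differentiation gives $G'=[A,G]+G[A,\Lambda]G$, where $[A,\Lambda]=(\lambda_l-\lambda_j)(e_je_l^\top+e_le_j^\top)$. Since $\langle G'_{jl}\rangle=0$,
$$\langle G_{jj}\rangle-\langle G_{ll}\rangle=(\lambda_l-\lambda_j)\,\langle G_{jj}G_{ll}+G_{jl}^2\rangle.\tag{5}$$

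By the Schur complement formula, the inverse of the $\{j,l\}$ block of $G(\phi)$ is $\operatorname{diag}(\lambda_j,\lambda_l)$ plus a rotated copy of a fixed symmetric matrix. It therefore equals
$$\begin{pmatrix}\alpha+b\cos\psi&b\sin\psi\\ b\sin\psi&\beta-b\cos\psi\end{pmatrix},$$
where $\psi$ is uniform on the circle, $\alpha,\beta,b$ do not depend on $\phi$, and $\alpha-\beta=\lambda_j-\lambda_l$. Its determinant is $D=\alpha\beta-b^2-(\alpha-\beta)b\cos\psi>0$. Inverting gives
$$1-(\alpha-\beta)G_{jj}=\frac{\beta^2-b^2}D,\qquad1+(\alpha-\beta)G_{ll}=\frac{\alpha^2-b^2}D.$$
The average of $1/(u-v\cos\psi)$ is $(u^2-v^2)^{-1/2}$ when $u>|v|$, so
$$\langle1/D\rangle^{-2}=(\alpha\beta-b^2)^2-(\alpha-\beta)^2b^2=(\alpha^2-b^2)(\beta^2-b^2).$$
Hence $\big(1-(\alpha-\beta)\langle G_{jj}\rangle\big)\big(1+(\alpha-\beta)\langle G_{ll}\rangle\big)=1$, that is,
$$\langle G_{jj}\rangle-\langle G_{ll}\rangle=(\lambda_l-\lambda_j)\,\langle G_{jj}\rangle\langle G_{ll}\rangle.\tag{6}$$

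Comparing (5) with (6) and averaging over $W$ gives $C_{jl}=\operatorname{Cov}(\langle G_{jj}\rangle,\langle G_{ll}\rangle)$. By (6), the reciprocals of these two positive random variables differ by a constant. One is therefore an increasing function of the other, and $C_{jl}\ge0$.

Finally, the expectation of (5), divided by $\bar G_j\bar G_l$, gives $a_l-a_j=(\lambda_l-\lambda_j)C_{jl}/(\bar G_j\bar G_l)$. ∎

*Proof of Lemma 1.* *Upper bound.* In $(WG)_{jj}=\sum_{i,l}X_{ij}X_{il}G_{lj}$, integrate by parts in $X_{il}$. This gives
$$\mathbb E(WG)_{jj}=n\bar G_j-\mathbb E\big[\operatorname{tr}G\,(WG)_{jj}\big]-\mathbb E(WG^2)_{jj}.$$
Substituting $WG=I_d-\Lambda G$ and $1-\lambda_j\bar G_j=a_j\bar G_j$, we obtain
$$(1+R)\,a_j\bar G_j=(n-1)\bar G_j+\lambda_j\sum_lC_{jl}.$$
By Lemma 6, every $a_j$ is at least $a':=(n-1)/(1+R)$. Thus $R\le\sum_j(\lambda_j+a')^{-1}=r_\Lambda(T(a'))$. The same inequality gives $T(a')\ge a'(1+R)=n-1$. Hence $R\le r_\Lambda(n-1)$.

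*Lower bound.* Add a coordinate with prior precision $\lambda$ and an independent input column $\xi$, and let $\lambda\to\infty$. The first $d$ diagonal entries of the enlarged inverse converge boundedly to those of $G$. The last entry is $1/(\lambda+S)$, where $S=\xi^\top(I_n-XGX^\top)\xi\in[0,\|\xi\|^2]$. Therefore
$$a_{d+1}=\frac{\mathbb E[S/(\lambda+S)]}{\mathbb E[1/(\lambda+S)]}\longrightarrow\mathbb ES=n-\sum_j\frac{a_j}{\lambda_j+a_j}=:a_\infty.$$
Lemma 6 gives $a_j\le a_\infty$ for all $j$, so $T(a_\infty)\ge n$. Let $a$ solve $T(a)=n$. Then $a\le a_\infty$, and the differences $b_j=\bar G_j-(\lambda_j+a)^{-1}$ satisfy
$$\sum_j\lambda_jb_j=(n-a)-(n-a_\infty)\ge0.$$
The sign of $b_j$ is that of $a-a_j$. By Lemma 6, there is thus a threshold $\lambda_*>0$ with $(\lambda_*-\lambda_j)b_j\ge0$ for all $j$. Summing gives
$$\lambda_*\big(R-r_\Lambda(n)\big)=\lambda_*\sum_jb_j\ge\sum_j\lambda_jb_j\ge0.\qquad∎$$

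### A.2 Reliable Descriptions

**From errors to counts.** The function $r_\Lambda$ is convex. Indeed, (1) gives
$$-\frac1{r_\Lambda'(t)}=\frac1{\sum_j(\lambda_j+a)^{-2}}+\frac{\sum_j\lambda_j(\lambda_j+a)^{-2}}{\sum_j(\lambda_j+a)^{-2}}.$$
The first term increases with $a$. The second is a weighted mean of the $\lambda_j$. Its derivative is the weighted covariance of $\lambda_j$ and $-2/(\lambda_j+a)$, which is nonnegative.

By convexity and Lemma 1, the interpolated curve satisfies $R^{\rm base}(t)\ge r_{\Lambda_0}(t)$ for all real $t\ge0$. Lemma 1 also gives $R^{\rm base}(\lceil t\rceil+1)\le r_{\Lambda_0}(t)$. So, for any description,
$$N_{\Lambda_0}\big(R^{\rm desc}(n)\big)\le n+\mathrm{ESS}_n<N_{\Lambda_0}\big(R^{\rm desc}(n)\big)+2.\tag{7}$$

*Proof of Proposition 2.* Since $R^{\rm desc}=R^\Lambda$, part (i) follows from (7) and Lemma 1. Part (ii) follows because $N_{c_0}(r_c(t))=t+(c-c_0)(1+r_c(t))$ and $r_c$ decreases.

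For sharpness, take $n=0$ and $c<1$, and let $c_0\to0$. By (W1), $R^{\rm base}(d+1)\to\infty$ and $R^{\rm base}(d+2)\to d<d/c=R^{\rm desc}(0)$. Thus $\mathrm{ESS}_0\to d+2$, while the formula tends to $d+c$. Now let $c\to0$. ∎

### A.3 Unreliable Descriptions

*Proof of Theorem 3.* Parts I and II express $\theta_n$ exactly in terms of the spectrum of $W$. Parts III and IV compare it with $\hat\theta_n$. Part V converts errors into counts, and Part VI proves the remaining claims.

It suffices to treat $1<\gamma\le3/2$. Set $\sigma=2-\gamma\in[\frac12,1)$, $\sigma_*=\sigma(1-\sigma)/2$ and $B=c_0+L$. Throughout, $\operatorname{Re}z=\sigma$, and $\lesssim$ hides a factor $K(1+|z|)^K$ with $K$ depending only on $\sigma$. For $\omega\ge0$, define
$$q(\omega)=\frac{s\omega}{c_0+\omega},\qquad\delta(\omega)=\frac1{c_0+\omega}-\frac1{c+\omega},$$
$$f(\omega)=\frac z2\log\big(1-q(\omega)\big)-\frac12\log\big(1-z^2q(\omega)\big),\qquad g(\omega)=\frac{z(1+z)q(\omega)}{1-z^2q(\omega)}.$$
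The function $\delta$ is positive, decreasing and convex. Since $\operatorname{Re}(1-z^2q)\ge1-\sigma^2q\ge(1-q)^{\sigma^2}$,
$$\operatorname{Re}f\le\sigma_*\log(1-q)\le-\sigma_*q,\qquad|g|\lesssim q.\tag{8}$$
Summing over all $d$ eigenvalues, let
$$\Gamma=\sum_i\delta(\omega_i),\qquad F=\sum_if(\omega_i),\qquad H=\sum_i\delta(\omega_i)\big(1+g(\omega_i)\big).$$
Then $|e^F|\le1$ and $|H|\lesssim\Gamma$.

*Part I: the error.* Let $\pi_n=P(Z=1\mid m,D_n)$. Let $\mu_1$ and $\mu_0$ be the posterior means given $Z=1$ and $Z=0$, so that
$$\mu_0=(c_0I_d+W)^{-1}X^\top y,\qquad\Delta:=\mu_1-\mu_0=c\,(cI_d+W)^{-1}(m-s\mu_0).$$
As in Nguyen et al. (2026), the variance formula for a mixture and the identity $\mathbb E[\pi_n\mid X]=p$ give
$$R^{\rm desc}(n)=(1-p)R^{c_0}(n)+pR^c(n)+V_n,$$
where
$$V_n=\mathbb E\big[\pi_n(1-\pi_n)\|\Delta\|^2\big]=p\,\mathbb E\big[(1-\pi_n)\|\Delta\|^2\mid Z=1\big].$$
Thus $\theta_n=p-V_n/\mathbb E\Gamma\le p$. Also $\theta_n\ge0$, because $R^{\rm desc}\le R^{\rm base}$.

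*Part II: an exact integral.* Condition on $X$ and work in an eigenbasis of $W$. Let $u_i$ and $v_i$ be $m_i$ and $\mu_{0,i}$ scaled to unit variance. When $\omega_i=0$, let $v_i$ be an auxiliary independent standard normal. The pairs $(u_i,v_i)$ are independent and Gaussian. Their correlation is $\rho_i=\sqrt{q(\omega_i)}$ if $Z=1$ and zero if $Z=0$. The part of $y$ orthogonal to the columns of $X$ is independent noise.

Given $Z=1$, the variables
$$\xi_i=\frac{u_i+v_i}{\sqrt{2(1+\rho_i)}},\qquad\xi_i'=\frac{u_i-v_i}{\sqrt{2(1-\rho_i)}}$$
are independent standard normals. In terms of them, the log-likelihood ratio $\ell$ of $Z=1$ against $Z=0$ and the coordinates of $\Delta$ are
$$\ell=\frac12\sum_i\big[\rho_i(\xi_i^2-\xi_i'^2)-\log(1-\rho_i^2)\big],\qquad\Delta_i=\sqrt{\frac{\delta(\omega_i)}2}\Big(\sqrt{1-\rho_i}\,\xi_i+\sqrt{1+\rho_i}\,\xi_i'\Big).$$
For $\operatorname{Re}b>-1$, we have $\mathbb Ee^{-b\xi^2/2}=(1+b)^{-1/2}$ and $\mathbb E\,\xi^2e^{-b\xi^2/2}=(1+b)^{-3/2}$. Moreover,
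$$\frac12\Big(\frac{1-\rho_i}{1+z\rho_i}+\frac{1+\rho_i}{1-z\rho_i}\Big)=1+g(\omega_i).$$
It follows that $\mathbb E\big[e^{-z\ell}\|\Delta\|^2\mid X,Z=1\big]=e^FH$.

Now $1-\pi_n=1/(1+x)$ with $x=pe^\ell/(1-p)$. Mellin inversion gives $\frac1{1+x}=\frac1{2i}\int_{\sigma-i\infty}^{\sigma+i\infty}\frac{x^{-z}\,dz}{\sin\pi z}$. By Fubini's theorem,
$$p-\theta_n=\frac p{2i}\int_{\sigma-i\infty}^{\sigma+i\infty}\Big(\frac{1-p}p\Big)^z\,\frac{\mathbb E[e^FH]}{\mathbb E\Gamma}\,\frac{dz}{\sin\pi z}.\tag{9}$$

The integrand of (3) is analytic for $0<\operatorname{Re}z<1$ and decays exponentially, so its contour can be moved to $\operatorname{Re}z=\sigma$. Equation (3) is then (9) with the ratio of expectations replaced by $e^{\hat F}(1+\hat g)$, where
$$\hat F=hf(L),\qquad\hat g=\frac nL\,g(L).$$
At $n=0$ both expressions equal one, so $\theta_0=\hat\theta_0=p^2$. For $n\ge1$ we will prove
$$\big|\mathbb E[e^FH]-e^{\hat F}(1+\hat g)\,\mathbb E\Gamma\big|\lesssim\frac{\mathbb E\Gamma}{sB}.\tag{10}$$
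Every power of $1+|z|$ is integrable against $1/|\sin\pi z|$, and clipping cannot move $\hat\theta_n$ away from $\theta_n$. So (10) implies
$$|\theta_n-\hat\theta_n|\le\frac{K(1-p)^\sigma}{sB}.\tag{11}$$
In proving (10), we write
$$\mathcal I=-h\log\big(1-q(L)\big)\ge\frac{s\,nd}B,\qquad\eta=\frac{nd}{B^2}.$$
Note that $L\le3M$, and that $\operatorname{Re}\hat F\le-\sigma_*\mathcal I$ by (8).

*Part III: proof of (10) when $c_0<L$ and $M<30k$.* Here $B\le62k$, so it suffices to bound each of the two terms in (10) by a multiple of $\mathbb E\Gamma/(sk)$. For the second term this follows from $\mathcal I\ge sk/6$. For the first it is trivial when $k=1$.

Let $k\ge2$, $l=\lfloor k/2\rfloor$ and $M'=n+d-l$, so that $M'\ge\max(3l,L/2)$. Condition on $\omega_{l+1},\dots,\omega_d$. By (W2), the density of $(\omega_1,\dots,\omega_l)$ is proportional to the density (W2) with parameters $(l,M')$ in place of $(k,M)$, multiplied by
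$$\prod_{i\le l<j\le k}(1-\omega_j/\omega_i)_+.$$
This multiplier is bounded and nondecreasing in $\omega_1,\dots,\omega_l$. The density (W2) satisfies the hypothesis of (FKG), because each factor $(\omega_i-\omega_j)_+$ does. So the multiplier cannot increase the probability that $\omega_l$ is small.

By (W3) with $t=\sqrt{M'}/5$, the conditional probability of $\omega_l<L/50$ is therefore at most $e^{-L/100}$. Outside this event, $q(\omega_i)\ge s/51$ for all $i\le l$. Also $\Gamma\le2\sum_{i>l}\delta(\omega_i)$, and this bound depends only on the conditioning variables. By (8),
$$\mathbb E\big[|e^F|\,\Gamma\big]\le2\big(e^{-\sigma_*sl/51}+e^{-L/100}\big)\mathbb E\Gamma\lesssim\frac{\mathbb E\Gamma}{sk}.$$

*Part IV: proof of (10) when $c_0\ge L$ or $M\ge30k$.* We expand around $\omega=L$.

*(a) Moments.* Define
$$\chi(\omega)=\max\Big\{1,\frac B{c_0+\omega}\Big\},\qquad\chi_*=\chi(\omega_k),\qquad\Omega=\max_{i\le k}\frac{|\omega_i-L|}{\sqrt{nd}}.$$
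By (W3), each moment of $\Omega$ is bounded by an absolute constant. So is $\mathbb E\chi_*^{12}$: if $c_0\ge L$ then $\chi_*\le2$, and otherwise (W4) applies with $M-k+1\ge\max(30,M/2)$. Also $\operatorname{tr}W\le3nd(1+\Omega)$.

*(b) Derivatives.* Say that a function $\varphi$ *has size $A$* if $|\varphi^{(j)}(\omega)|\lesssim AB^{-j}\chi(\omega)^5$ for $j=0,1,2$ and all $\omega\ge0$.

For $\operatorname{Re}b\ge0$ and $|b|\lesssim1$, let $\varphi_b(\omega)=1/(c_0+b\omega)$. Then $|c_0\varphi_b|\le1$. Since $|c_0+b\omega|\ge(c_0+|b|\omega)/\sqrt2$, we also have $|b\varphi_b|\lesssim\chi/B$. These two bounds give $|\varphi_b|\lesssim|\varphi_b(L)|\chi$, and hence
$$|\varphi_b^{(j)}|\lesssim|\varphi_b(L)|\,B^{-j}\chi^{1+j}\quad(j\le2),\qquad|(\omega\varphi_b)'|=|c_0\varphi_b^2|\lesssim|\varphi_b(L)|\,\chi.$$
Our functions are built from the $\varphi_b$. For $\alpha\in\{1,z^2\}$,
$$-\frac{\log(1-\alpha q(\omega))}\omega=\alpha s\int_0^1\varphi_{1-v\alpha s}(\omega)\,dv,\qquad\frac{g(\omega)}\omega=z(1+z)s\,\varphi_{1-z^2s}(\omega),\qquad\delta=sc_0\,\varphi_1\varphi_{1-s}.$$
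For $\alpha=1$ the integrand is positive, and the expression equals $\mathcal I/(nd)$ at $\omega=L$. For $\alpha=z^2$ we have $\operatorname{Re}(1-v\alpha s)\ge1-\sigma^2$, so $|\varphi_{1-v\alpha s}(L)|\lesssim1/B$. Recalling that $s/B\le\mathcal I/(nd)$, we conclude:

- $f(\omega)/\omega$ has size $\mathcal I/(nd)$, and $|f'|\lesssim\chi\,\mathcal I/(nd)$.
- $\delta$ has size $\delta(L)$, and $\delta(\omega)g(\omega)/\omega$ has size $\delta(L)/B$.
- $|(\delta(1+g))'|\lesssim\chi^3\delta(L)/B$.

*(c) Means.* By (W1), $\mathbb E\sum_i\omega_i(\omega_i-L)=0$. So if $\varphi$ has size $A$, Taylor's theorem and (a) give
$$\Big|\mathbb E\sum_i\omega_i\varphi(\omega_i)-nd\,\varphi(L)\Big|\lesssim A\eta\,\mathbb E\big[\chi_*^5\Omega^2\operatorname{tr}W\big]\lesssim A\eta\,nd.$$
Applying this to $f/\omega$ and to $\delta g/\omega$ yields
$$|\mathbb EF-\hat F|\lesssim\eta\,\mathcal I,\qquad\big|\mathbb EH-\mathbb E\Gamma-\hat g\,d\,\delta(L)\big|\lesssim\eta\,d\,\delta(L).\tag{12}$$

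We claim that $0\le\mathbb E\Gamma-d\,\delta(L)\lesssim(d/B)\,\mathbb E\Gamma$. The first inequality holds because $\mathbb E\Gamma\ge d\,\delta(n)$ by Jensen's inequality. If $n\le d$, the second follows from $\delta(L)/\delta(\omega)\ge(c_0/B)^2\ge1-6d/B$. If $n>d$, no eigenvalue is zero, and Taylor's theorem gives
$$\mathbb E\Gamma-d\,\delta(L)\lesssim d\,\delta(L)\Big(\frac{d+1}B+\eta\Big)\lesssim\frac dB\,\mathbb E\Gamma.$$
Since $|\hat g|\lesssim n/B$, the claim and (12) imply
$$\big|\mathbb EH-(1+\hat g)\mathbb E\Gamma\big|\lesssim\eta\,\mathbb E\Gamma.\tag{13}$$

The integral representation in (b) shows that $-\log(1-q(\omega))/\omega$ is convex. The functional $\varphi\mapsto\mathbb E\sum_i\omega_i\varphi(\omega_i)/(nd)$ is a probability measure with mean $L$. Jensen's inequality and (8) therefore give $\operatorname{Re}\mathbb EF\le-\sigma_*\mathcal I$.

*(d) Fluctuations.* The Gaussian Poincaré inequality gives $\operatorname{Var}\sum_i\psi(\omega_i)\le4\,\mathbb E\sum_i\omega_i|\psi'(\omega_i)|^2$. Let $Y=(F-\mathbb EF)/\mathcal I$. By (a) and (b),
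$$\mathbb E|Y|^2\lesssim\frac1{nd},\qquad\operatorname{Var}H\lesssim\frac{nd\,\delta(L)^2}{B^2}\le\frac{(\mathbb E\Gamma)^2}{nd}.\tag{14}$$
Moreover,
$$|e^F-e^{\mathbb EF}|\lesssim\min(\mathcal I,1)|Y|,\qquad|e^F-e^{\mathbb EF}(1+\mathcal IY)|\lesssim\min(\mathcal I,1)|Y|^2.\tag{15}$$
If $\mathcal I\le1$, these are Taylor's bounds in the left half-plane. If $\mathcal I>1$ and $|Y|\le\sigma_*/2$, the segment from $\mathbb EF$ to $F$ has real part at most $-\sigma_*\mathcal I/2$, and the exponential absorbs the powers of $\mathcal I$. In the remaining case, use $|e^F|\le1$ and $(1+\mathcal I)|e^{\mathbb EF}|\lesssim1$.

*(e) Conclusion.* The difference in (10) equals
$$\mathbb E\big[(e^F-e^{\mathbb EF})(H-\mathbb EH)\big]+(\mathbb Ee^F-e^{\mathbb EF})\,\mathbb EH+(e^{\mathbb EF}-e^{\hat F})\,\mathbb EH+e^{\hat F}\big(\mathbb EH-(1+\hat g)\mathbb E\Gamma\big).$$
By (14), (15) and $\mathbb EY=0$, the first two terms are $\lesssim\mathbb E\Gamma\min(\mathcal I,1)/(nd)$. If $c_0\le L$, then $1/(nd)\le3/L\le6/B$. If $c_0>L$, then $q(L)\le1/2$, so $\mathcal I/(nd)\le2/B$.

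By (12) and (13), the last two terms are
$$\lesssim(1+\mathcal I)e^{-\sigma_*\mathcal I}\,\eta\,\mathbb E\Gamma\lesssim\frac\eta{\mathcal I}\,\mathbb E\Gamma\le\frac{\mathbb E\Gamma}{sB}.$$
This proves (10), and hence (11).

*Part V: the crossing.* For $\theta\in[0,p]$, let $u=(1-\theta)r_{c_0}(t)+\theta r_c(t)$ and $\nu(\theta,t)=N_{c_0}(u)$. The function $\nu$ increases in both arguments. By Lemma 1 and (7),
$$\nu\big(\theta_n,(n-1)_+\big)\le n+\mathrm{ESS}_n<\nu(\theta_n,n)+2.\tag{16}$$
Since $\theta_n\le p$, this proves (ii).

We have $-N_\kappa'(u)=d/u^2+\kappa$, together with $u\ge(1-\theta)r_{c_0}$ and $u\ge r_c$. Therefore
$$\partial_t\nu=\Big(\frac d{u^2}+c_0\Big)\Big(\frac{1-\theta}{d/r_{c_0}^2+c_0}+\frac\theta{d/r_c^2+c}\Big)\le\frac1{1-p}+1.$$
By (2), $\kappa r_\kappa=d-tr_\kappa/(1+r_\kappa)$, which is nondecreasing in $\kappa$. Hence $r_{c_0}-r_c\le s\,r_{c_0}$. At $t=n$, equation (2) also gives
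$$\frac d{r_{c_0}}+c_0r_{c_0}=\sqrt{(n+c_0-d)^2+4c_0d}\le B.$$
So
$$\partial_\theta\nu(\theta,n)=\Big(\frac d{u^2}+c_0\Big)(r_{c_0}-r_c)\le\frac{sB}{(1-p)^2}.$$
The factor $sB$ cancels the one in (11). Since $n+\widehat{\mathrm{ESS}}_n=\nu(\hat\theta_n,n)$, (16) yields
$$\big|\mathrm{ESS}_n-\widehat{\mathrm{ESS}}_n\big|\le1+\frac1{1-p}+\frac K{(1-p)^{2-\sigma}}.$$
This proves (i).

*Part VI: the remaining claims.* Take $\sigma=1/2$ and $z=\frac12+it$. Then $\sigma_*=1/8$, $\sin\pi z=\cosh\pi t$, and
$$|1+g|^2=\frac{(1+q/2)^2+t^2q^2}{(1-q/4+t^2q)^2+t^2q^2}\le4.$$
As a convex combination of $1$ and $1+g(L)$, the number $1+\hat g$ also has modulus at most $2$. Now (8) and $\int_{\mathbb R}dt/\cosh\pi t=1$ give (iii).

To rule out $\gamma<1$, take $d=1$ and $n=4$, and let $c\to\infty$ and $c_0\to0$. Then $\hat\theta_4\to p$ by (iii). Also $\theta_4\to p$ by (9) and dominated convergence, since $e^F\to0$, $\Gamma\le1/\omega_1$ and $\mathbb E\Gamma\to1/2$. Thus $R^{\rm desc}(4)\to(1-p)/2$. As $R^{\rm base}(t)\le1/(t-2)$ for integers $t\ge3$, eventually $4+\mathrm{ESS}_4\le3+2/(1-p)$.

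On the other hand, $r_{c_0}(4)\to1/3$, so $4+\widehat{\mathrm{ESS}}_4\to1+3/(1-p)$. The limiting gap is at least $1/(1-p)-2$. ∎

*Proof of Corollary 4.* By Theorem 3(i), it suffices to evaluate (4), using $N_{c_0}(u)=d+d/u-c_0-c_0u$. In (i), $u=d(1-p^2s)/c_0$. In the other cases $h\to\infty$ and $q\to s$, so $\hat\theta_n\to p$. By (2), $r_\kappa(n)/d\to(1-\alpha)/\kappa$ in (ii), and $r_\kappa(d)/\sqrt d\to\kappa^{-1/2}$ in (iii). Substitution gives these three claims.

In (iv), both $r_{c_0}(n)$ and $r_c(n)$ tend to $1/(\alpha-1)$, so $N_{c_0}'$ varies by a factor $1+o(1)$ between them. Hence
$$\widehat{\mathrm{ESS}}_n=(1+o(1))\,\hat\theta_n\big[N_{c_0}(r_c(n))-n\big]=(1+o(1))\,\hat\theta_n(c-c_0)\big(1+r_c(n)\big),\tag{17}$$
which gives the stated limit. ∎

**The two known limits.** At $n=0$, the value $u=d(1-p^2s)/c_0$ gives $\widehat{\mathrm{ESS}}_0\to p^2d$ as $c_0\to0$. For fixed $d$ and $n\to\infty$, Nguyen et al. (2026, Appendix A) show that $n^2V_n\to C_d$ and $n^2\,\mathbb E\Gamma\to d(c-c_0)$. By (11), $\hat\theta_n\to p-C_d/(d(c-c_0))$. Equation (17) still holds because $r_c(n)/r_{c_0}(n)\to1$. It gives $\widehat{\mathrm{ESS}}_n\to p(c-c_0)-C_d/d$.

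### A.4 General Descriptions

*Proof of Proposition 5.* *The bounds.* Let $\bar w=\mathbb E[w\mid m]$. The estimator $\bar w+(\Sigma^{-1}+W)^{-1}X^\top(y-X\bar w)$ has error $R^{\Sigma^{-1}}(n)$. So $R^{\rm desc}(n)\le R^{\Sigma^{-1}}(n)$.

Let $\mu$ be the posterior mean, and let $S=\zeta+X^\top(y-Xw)$ be the gradient of the log posterior density. Both $S$ and $w$ are square integrable, so integration by parts gives
$$\mathbb E[S\mid m,D_n]=0,\qquad\mathbb E[S(w-\mu)^\top\mid m,D_n]=-I_d.$$
Since $\mathbb E[SS^\top\mid X]=J+W$, the Cauchy–Schwarz inequality gives $\mathbb E[(w-\mu)(w-\mu)^\top\mid X]\succeq(J+W)^{-1}$. Hence $R^{\rm desc}(n)\ge R^J(n)$. Lemma 1 and (7) now give the bounds.

*The limit.* For large $n$, let $\hat w=W^{-1}X^\top y$ and $\zeta_n=\mathbb E[\zeta\mid m,D_n]$. The first identity above says that $\mu-\hat w=W^{-1}\zeta_n$. By orthogonality and (W1),
$$R^{\rm desc}(n)=\frac d{n-d-1}-\mathbb E\|W^{-1}\zeta_n\|^2.$$
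Draw all demonstrations from one infinite sequence. Almost surely $nW^{-1}\to I_d$ and $\hat w\to w$, so $\zeta_n\to\zeta$ by martingale convergence. Fatou's lemma gives $\liminf n^2\,\mathbb E\|W^{-1}\zeta_n\|^2\ge\operatorname{tr}J$. Conversely, conditional Jensen's inequality and rotational invariance give
$$n^2\,\mathbb E\|W^{-1}\zeta_n\|^2\le n^2\,\mathbb E\|W^{-1}\zeta\|^2=\frac{n^2\,\mathbb E\operatorname{tr}W^{-2}}d\operatorname{tr}J\longrightarrow\operatorname{tr}J.$$
The same argument with a constant description applies to $R^{\rm base}$, with $\Lambda_0$ in place of $J$. Thus, for each fixed $t\ge0$,
$$n^2\big[R^{\rm base}(n+t)-R^{\rm desc}(n)\big]\longrightarrow\operatorname{tr}(J-\Lambda_0)-td.$$
The baseline curve is strictly decreasing and $\mathrm{ESS}_n\ge0$, so $\mathrm{ESS}_n$ converges to the zero of the right-hand side. ∎
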